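# Stable Maximum Coverage by Greedy with Exponential Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the sensitivity–utility tradeoff for maximum coverage due to Haris, Spaeh, Varma and Yoshida. The task is to choose $k$ of $m$ sets so that their union is large and the choice changes little when one universe element is edited. We run the greedy algorithm with independent exponential noise of mean $\lambda$ added to each marginal gain. Its expected coverage is at least $(1-e^{-1})(\mathrm{OPT}-\lambda k\log(m/k))$, exactly the known bound. Its common-seed sensitivity is at most $\min\{2k,4k/\lambda\}$, where the constant $4$ replaces a factor $O(1+\log k)$. The proof consists of two short lemmas and uses no relaxation, regularizer or rounding theorem.

## 1 Introduction

In maximum coverage we are given sets $F_1,\dots,F_m$ and must pick $k$ of them to cover as many elements as possible. The elements often stand for records, such as customers, and the chosen sets for decisions, such as sites to open. Records get corrected and decisions are costly to reverse, so one edited record should have little effect on the chosen sets. The greedy algorithm offers no such protection. A single element can change its first choice, and with it all the later ones.

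Haris et al. [2026] formalized this requirement and proved that it is compatible with the approximation factor $1-e^{-1}$, up to an additive error. Their Theorem 1 provides, for each $\lambda>0$, a randomized algorithm whose output $S_I(\omega)$ on instance $I$ and seed $\omega$ has size $k$ and satisfies

$$\mathbb E_\omega\big[|S_I(\omega)\triangle S_{I'}(\omega)|\big]\le\min\Big\{2k,\ \alpha_k\frac k\lambda\Big\},\qquad 
\mathbb E_\omega\big[f_I(S_I(\omega))\big]\ge(1-e^{-1})\Big(\mathrm{OPT}_I-\lambda k\log\frac mk\Big).$$

Here $I$ and $I'$ differ in one universe element, $f_I$ is the coverage function, and $\alpha_k=O(1+\log k)$.

Their proof first shows that the maximizer of an entropy-regularized concave relaxation is stable, using superdifferentials and Pinsker's inequality. It then rounds this point with the hypersimplex correlated sampling theorem of Naor et al. [2026]. That theorem rests on a recursive construction with hashing and random thresholds, and on a separate proof that the construction preserves submodular objectives.

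**Our Results** We prove both inequalities from first principles, for all $m$, $k$ and $\lambda$, with $\alpha_k=4$ (Theorem 1). The algorithm that attains them is a noisy version of greedy. The proof gives a stronger form of stability: the two outputs are *identical* with probability at least $1-2/\lambda$, whatever the value of $k$.

The simplification comes from changing the algorithm. For readers who want the bounds for the original algorithm as well, Appendix A gives a shortened analysis of it. The main proof does not use the appendix.

**Our Techniques** For utility, we compare each greedy choice with the member of an optimal solution that received the most noise. That member is uniformly distributed, so the textbook greedy recurrence applies, with a loss of at most $\lambda\log(m/k)$ per round.

For sensitivity, observe that an element contributes to the *winning* score in at most one round, the round in which it is first covered. Add $1$ to that winner's noise. The algorithm then makes the same $k$ choices with or without the element, and the shift changes the density of the seed by only a factor $e^{-1/\lambda}$.

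### 1.1 Related work and positioning

**Greedy maximum coverage.** The recurrence in Lemma 1 is that of Nemhauser et al. [1978]. The factor $1-e^{-1}$ cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$ [Feige, 1998].

**Private greedy algorithms.** The closest earlier ideas come from differential privacy. Gupta et al. [2010] run greedy with the exponential mechanism, and the idea of charging an element only once over all rounds is theirs. Ghazi et al. [2024, Theorem 4.3] show that adding a record multiplies the probability of any sequence of choices of that algorithm by at most $e^{\varepsilon}$, independently of the number of rounds. They prove a similar bound for threshold queries with exponential noise.

Their inequality bounds the total variation distance between two runs, so the phenomenon we use is implicit in their work. Lemma 2 is its common-seed counterpart, proved directly so that no correlated sampling is needed. The utility guarantee quoted there has additive error $O(k\log(m/\beta)/\varepsilon)$ with probability $1-\beta$. Lemma 1 supplies the exact expression required here.

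**Exponential perturbations.** Translating exponential noise to show that a maximizer rarely changes is the device behind Follow the Perturbed Leader [Kalai and Vempala, 2005]. A single round of our algorithm is the known rule report-noisy-max with exponential noise, which is equivalent to permute-and-flip [McKenna and Sheldon, 2020, Ding et al., 2021].

**Hypersimplex rounding.** Building on Anari et al. [2026], Cesari and Colomboni [2026] reduced the stretch of hypersimplex correlated sampling from $O(\log k)$ to $6$. Their proof goes through a covariance inequality established by Schur positivity. We do not need any of these results, because we never form a fractional solution.

**Sensitivity of submodular maximization.** McMeel and Yoshida [2020] prove $\Omega(k)$ sensitivity for broad classes of greedy-like algorithms when a *selectable item* is deleted. That operation can change the objective by an arbitrary amount, so their bounds do not apply to the present model.

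## 2 Problem Setup

We use the model of Haris et al. [2026]. Let $1\le k\le m$. An instance is a tuple $I=(F_1,\dots,F_m)$ of subsets of a fixed finite universe $U$. For $S\subseteq[m]$, put

$$f_I(S):=\Big|\bigcup_{i\in S}F_i\Big|,\qquad \mathrm{OPT}_I:=\max_{|S|=k}f_I(S).$$

For any set function $g$, write $g(i\mid S):=g(S\cup\{i\})-g(S)$ for the marginal gain. It is $0$ when $i\in S$. Logarithms are natural.

### 2.1 Stable Maximum Coverage

**Definition 1** (Adjacency)**.** *To delete $u\in U$ from an instance is to remove it from every $F_i$. We write $I\sim I'$ if, for some $u\in U$, deleting $u$ from $I$ and from $I'$ gives the same instance.*

Thus the sets containing $u$ may change arbitrarily between $I$ and $I'$.

**Definition 2** (Stable Algorithm)**.** *An algorithm with output $S_I(\omega)$ is $s$-stable if $\mathbb E_\omega[|S_I(\omega)\triangle S_{I'}(\omega)|]\le s$ whenever $I\sim I'$. Both runs receive the same seed $\omega$.*

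## 3 End-to-End Algorithm and Main Result

> **Noisy Greedy Algorithm $\mathcal G$, with parameter $\lambda>0$**
>
> **Seed.** The seed $\omega=(\omega_{t,i})$ is a $k\times m$ array of independent exponential random variables of mean $\lambda$.
>
> **Selection.** Set $S_0:=\varnothing$. For $t=1,\dots,k$, let $i_t$ be the smallest index $i\in[m]$ that maximizes the *score*
> $$f_I(i\mid S_{t-1})+\omega_{t,i},$$
> and set $S_t:=S_{t-1}\cup\{i_t\}$.
>
> **Output.** An index may have been selected more than once. Pad $S_k$ to size $k$ with the smallest unused indices, and return the result $S_I(\omega)$.

We call $\sigma_I(\omega):=(i_1,\dots,i_k)$ the *trace* of the run. The trace determines the output. Given the seed, the algorithm uses $O\big(k(m+\sum_i|F_i|)\big)$ arithmetic operations.

**Theorem 1.** *For every $\lambda>0$, the output of $\mathcal G$ has size exactly $k$, and every pair $I\sim I'$ satisfies*

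$$\mathbb E_\omega\big[|S_I(\omega)\triangle S_{I'}(\omega)|\big]\ \le\ 2k\Pr_\omega\big[S_I(\omega)\ne S_{I'}(\omega)\big]\ \le\ \min\Big\{2k,\ \frac{4k}{\lambda}\Big\}.$$

*In addition, every instance $I$ satisfies*

$$\mathbb E_\omega\big[f_I(S_I(\omega))\big]\ \ge\ (1-e^{-1})\,\mathrm{OPT}_I-(1-e^{-1})\,\lambda k\log(m/k).$$

Substituting $\lambda=4k/s$ expresses the result in terms of a sensitivity budget.

**Corollary 1.** *For every $s>0$, algorithm $\mathcal G$ with $\lambda=4k/s$ is $s$-stable and has expected coverage at least*

$$(1-e^{-1})\Big(\mathrm{OPT}_I-\frac{4k^2\log(m/k)}{s}\Big).$$

**Analysis and Proof Strategy** Section 4 bounds the coverage of $S_k$. Section 5 shows that deleting an element rarely changes the trace. Section 6 compares two adjacent instances through their common deletion.

## 4 Approximation Guarantee

**Lemma 1.** *Let $T:=\mathrm{OPT}_I-\lambda k\log(m/k)$. Then $\mathbb E[f_I(S_k)]\ge(1-e^{-1})T$.*

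*Proof.* We may assume $T\ge0$, since coverage is nonnegative. Let $O$ be an optimal solution with $|O|=k$. For every $S\subseteq[m]$,

$$\sum_{i\in O}f_I(i\mid S)\ \ge\ \mathrm{OPT}_I-f_I(S),\tag{1}$$

because the left side counts every element covered by $O$ but not by $S$ at least once.

Fix a round $t$, and let $j$ be the index in $O$ with the largest noise $\omega_{t,j}$. By symmetry, $j$ is uniform on $O$. It is independent of $S_{t-1}$, which depends only on earlier rows of $\omega$. The score of $i_t$ is at least that of $j$, so

$$f_I(i_t\mid S_{t-1})\ \ge\ f_I(j\mid S_{t-1})-\Big(\max_{i\in[m]}\omega_{t,i}-\max_{i\in O}\omega_{t,i}\Big).\tag{2}$$

The maximum of $n$ independent exponentials of mean $\lambda$ has expectation

$$\int_0^\infty\big(1-(1-e^{-z/\lambda})^n\big)\,dz=\lambda\int_0^1\frac{1-y^n}{1-y}\,dy=\lambda\sum_{r=1}^n\frac1r .$$

Hence the difference of maxima in (2) has expectation $\lambda\sum_{r=k+1}^m 1/r\le\lambda\log(m/k)$.

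Put $a_t:=\mathbb E[f_I(S_t)]$. Taking expectations in (2) and using (1) gives

$$a_t-a_{t-1}\ \ge\ \frac{\mathrm{OPT}_I-a_{t-1}}{k}-\lambda\log\frac mk\ =\ \frac{T-a_{t-1}}{k}.$$

Equivalently, $T-a_t\le(1-1/k)(T-a_{t-1})$. Since $a_0=0$, we get $T-a_k\le(1-1/k)^kT\le e^{-1}T$. $\square$

## 5 Sensitivity Analysis

**Lemma 2.** *If $J$ is obtained from $I$ by deleting one element $u$, then $\Pr_\omega[\sigma_I(\omega)=\sigma_J(\omega)]\ge e^{-1/\lambda}$.*

*Proof.* Let $h:=f_I-f_J$. Thus $h(S)$ is $1$ if $S$ covers $u$ and $0$ otherwise, and all marginal gains of $h$ are nonnegative.

Fix a sequence $\sigma=(i_1,\dots,i_k)\in[m]^k$ and write $S_t=\{i_1,\dots,i_t\}$. Let $A$ be the set of seeds $\omega\in[0,\infty)^{k\times m}$ with $\sigma_I(\omega)=\sigma$. Define an array $v$, depending on $\sigma$ but not on the seed, by

$$v_{t,i_t}:=h(i_t\mid S_{t-1}),\qquad v_{t,i}:=0\quad\text{for } i\ne i_t.$$

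Its entries are nonnegative, and their sum telescopes to $\|v\|_1=h(S_k)\le1$.

We claim that for every $\omega\in A$, the seed $\omega+v$ produces the trace $\sigma$ on both $I$ and $J$. Suppose inductively that both runs have chosen $i_1,\dots,i_{t-1}$. Compare their scores in round $t$ with those of the run on $I$ with seed $\omega$, where $i_t$ wins.

- On $I$, the score of $i$ changes by $v_{t,i}$. This is nonnegative for $i=i_t$ and zero for all other $i$.
- On $J$, the score of $i$ changes by $v_{t,i}-h(i\mid S_{t-1})$. This is zero for $i=i_t$ and nonpositive for all other $i$.

In neither run does any index gain on $i_t$, so $i_t$ is still the smallest maximizer. This proves the claim.

The seed has density $\lambda^{-km}e^{-\|\omega\|_1/\lambda}$ on $[0,\infty)^{k\times m}$. Translation by $v\ge0$ multiplies this density by $e^{-\|v\|_1/\lambda}$. Therefore

$$\Pr[\sigma_I=\sigma_J=\sigma]\ \ge\ \Pr[\omega\in A+v]\ =\ e^{-\|v\|_1/\lambda}\Pr[\omega\in A]\ \ge\ e^{-1/\lambda}\Pr[\sigma_I=\sigma].$$

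Summing over $\sigma\in[m]^k$ proves the lemma. $\square$

## 6 Putting it All Together: The Utility–Stability Tradeoff

*Proof of Theorem 1.* Padding makes the output size exactly $k$ and cannot reduce coverage. The utility bound therefore follows from Lemma 1.

Let $I\sim I'$, and let $J$ be their common deletion from Definition 1. If $\sigma_I=\sigma_J=\sigma_{I'}$, then the outputs on $I$ and $I'$ coincide. Applying Lemma 2 to both $I$ and $I'$ gives

$$\Pr[S_I\ne S_{I'}]\ \le\ \Pr[\sigma_I\ne\sigma_J]+\Pr[\sigma_{I'}\ne\sigma_J]\ \le\ 2(1-e^{-1/\lambda})\ \le\ \frac2\lambda.$$

This probability is also at most $1$, and the symmetric difference of two $k$-sets has size at most $2k$. The sensitivity bound follows. $\square$

**Remark 1.** The same proof covers objectives $f_I=\sum_{u\in U}f_u$, where each $f_u:2^{[m]}\to[0,1]$ is monotone and submodular with $f_u(\varnothing)=0$, and adjacent instances differ in one summand. Inequality (1) holds for every monotone submodular function, and Lemma 2 goes through with $h=f_u$. So Theorem 1 holds for these objectives with the same constants.

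## 7 Limitations

We treat the noise variables as exact real numbers and do not analyze finite precision. Algorithm $\mathcal G$ does not sample with prescribed marginals, so it is no substitute for hypersimplex correlated sampling in other applications. We have not compared the two algorithms experimentally, and we do not claim that the tradeoff is optimal.

## 8 Conclusion

Greedy with exponential noise attains the sensitivity–utility tradeoff of Haris et al., with a constant in place of their logarithmic factor. Utility follows from the classical greedy recurrence, and stability follows from one translation of the seed.

## A The Original Two-Stage Algorithm

This appendix is not needed for Theorem 1. It proves the bounds stated in the introduction for the specific algorithm of Haris et al. [2026]. The utility argument is theirs. For sensitivity, we replace their superdifferential analysis with the standard comparison of objective values at two maximizers of strongly concave functions.

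Let $B:=\{x\in[0,1]^m:\sum_ix_i=k\}$. Write $N_I(u):=\{i:u\in F_i\}$ and $x(N):=\sum_{i\in N}x_i$. With $0\log0=0$, define

$$H_I(x):=\sum_{u\in U}\min\{1,x(N_I(u))\},\qquad R(x):=\sum_ix_i\log x_i,\qquad \Psi_I:=H_I-\lambda R.$$

Their algorithm finds a maximizer $x_I$ of $\Psi_I$ on $B$ and returns $\mathrm{Round}_\omega(x_I)$. By definition, $\mathrm{Round}_\omega$ is the random map of Naor et al. [2026, Theorem 1.2 and Section 3.4 of the arXiv version]. For all $x,y\in B$ it has the following properties:

1. $|\mathrm{Round}_\omega(x)|=k$.
2. $\mathbb E[|\mathrm{Round}_\omega(x)\triangle\mathrm{Round}_\omega(y)|]\le\alpha_k\|x-y\|_1$, where $\alpha_k=O(1+\log k)$.
3. For every submodular $f$, $\mathbb E[f(\mathrm{Round}_\omega(x))]\ge\mathbb E[f(X)]$, where $X$ contains each $i$ independently with probability $x_i$.

**Utility.** Compare $x_I$ with the indicator vector of an optimal solution, at which $\Psi_I$ equals $\mathrm{OPT}_I$. Together with Jensen's inequality, this gives

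$$H_I(x_I)\ge\mathrm{OPT}_I+\lambda R(x_I)\ge\mathrm{OPT}_I-\lambda k\log(m/k).$$

For $x=x_I$ and $z:=x(N_I(u))$, the set $X$ covers $u$ with probability at least $1-e^{-z}\ge(1-e^{-1})\min\{1,z\}$. Summing over $u$ and applying property 3 gives the utility bound.

**Sensitivity.** Let $I\sim I'$ differ at $u$, and put $x:=x_I$, $y:=x_{I'}$ and $d:=y-x$. By properties 1 and 2, it suffices to show that $\|d\|_1\le k/\lambda$. For $0<t<1$, the Cauchy–Schwarz inequality gives

$$\frac{\partial^2}{\partial t^2}R(x+td)=\sum_{i:\,d_i\ne0}\frac{d_i^2}{x_i+td_i}\ \ge\ \frac{\|d\|_1^2}{k}.$$

So, with $c:=\lambda\|d\|_1^2/(2k)$, the continuous function $\varphi(t):=\Psi_I(x+td)+ct^2$ is concave on $[0,1]$. Concavity and the optimality of $x$ imply

$$\varphi(1)-\varphi(0)\le\frac{\varphi(t)-\varphi(0)}{t}\le ct.$$

Letting $t\to0$ yields $c\le\Psi_I(x)-\Psi_I(y)$. By symmetry, $c\le\Psi_{I'}(y)-\Psi_{I'}(x)$. When we add these two inequalities, the regularizer and all summands other than that of $u$ cancel. Since $z\mapsto\min\{1,z\}$ is $1$-Lipschitz, we obtain

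$$\frac\lambda k\|d\|_1^2\ \le\ |d(N_I(u))|+|d(N_{I'}(u))|\ \le\ \|d\|_1.$$

The last step uses $\sum_id_i=0$, which implies $|d(N)|\le\|d\|_1/2$ for every $N\subseteq[m]$. Hence $\|d\|_1\le k/\lambda$. $\square$
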